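# Worst-case sampling rate of small-gain event-triggered backstepping control of reaction–diffusion PDEs: sharp small-threshold asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the event-triggered backstepping controller of Espitia, Karafyllis and Krstic can update its input. The plant is a fixed, unstable or neutrally stable, constant-parameter reaction–diffusion PDE with Dirichlet actuation. The worst case is taken over $L^2$ initial data, and the triggering threshold $\beta$ tends to zero. The known dwell-time guarantee is $O(\beta^5)$. We show that the true minimal dwell-time is asymptotic to $C_1\beta^4$ and that the smallest long-run average inter-execution time is asymptotic to $C_2\beta^4\ln(1/\beta)$, with explicit constants. The latter is asymptotically attained by a rapidly decaying solution whose events are exactly periodic. The shortest duration of $m$ consecutive inter-execution times has order $\beta^4m\min\{m,\ln(1/\beta)\}$, uniformly in $m$. Every continuous, scale-invariant, memoryless rule that has a uniform dwell-time and enforces the same small-gain inequality also has a solution with periodic events at least as frequent.

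## 1. Introduction

Event-triggered control is meant to save control updates. The saving is usually shown by simulation, while the theory provides a minimal dwell-time. A minimal dwell-time describes only the worst single interval, so it leaves open whether fast sampling is a brief transient or can persist.

For finite-dimensional linear systems, a relative triggering condition with a small threshold has a dwell-time at least proportional to the threshold [10]. The long-run behavior of inter-execution times is studied in [8] for planar systems. Gleizer and Mazo [5,6] study the smallest average inter-execution time and relate periodic event patterns to invariant subspaces of the sampled transition map.

For parabolic PDEs, Karafyllis and Krstic [7] proved that backstepping boundary control tolerates sufficiently fast sampling. Wakaiki and Sano [11] obtained a positive dwell-time for compact feedback operators when the input error is compared with the last sampled state. Their argument uses compactness and gives no rate. Dynamic triggering is treated in [9]. Baloul et al. [2] give explicit dwell-times when the monitored dynamics are bounded, and an obstruction for certain unbounded generators.

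The closest work is that of Espitia, Karafyllis and Krstic [4]. They emulate the backstepping controller under a small-gain triggering condition with threshold $\beta$, and prove an explicit dwell-time that is independent of the initial condition. That bound is $O(\beta^5)$. They regard it as conservative, and their simulations show far longer intervals. We ask how much it can be improved, for one interval or on average. We know of no earlier sharp answer for a boundary-controlled PDE.

For a fixed plant and gain, and as $\beta\to0$, the contributions are the following.

- We construct a solution whose events are periodic forever, with period asymptotic to $C_2\beta^4\ln(1/\beta)$.
- We prove that no solution has a smaller long-run average inter-execution time, up to a factor $1+o(1)$.
- We find the asymptotics of the minimal dwell-time and the order of the shortest duration of $m$ consecutive intervals.
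- We show that the fast periodic sampling persists for every continuous, scale-invariant, memoryless rule with a uniform dwell-time that enforces the same inequality.

The search for periodic events along eigenvectors follows [5,6]. The counting argument uses two classical ideas: monotonicity of frequency quotients, as in logarithmic convexity [1], and the weighted Cauchy–Schwarz argument behind Carlson's inequality [3].

Section 2 describes the problem and rescales it. Section 3 contains the main results. Section 4 evaluates the formulas on the example of [4], and Section 5 concludes.

**Notations.** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, and $u[t]=u(t,\cdot)$. Throughout, $\beta$ is sufficiently small, and $o(1)$ and $\sim$ refer to $\beta\to0$. The positive constants $C,c_0,c_1$ depend only on the plant and the gain, and $C$ may change from line to line. With $L$ as in (5), $\varsigma$ denotes any quantity that is $O(L^{-N})$ for every $N$, uniformly over the solutions and parameter ranges considered.

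## 2. Preliminaries and problem description

Consider
$$u_t=\theta u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=U_d(t),\qquad u[0]\in L^2(0,1),\tag{1}$$
with $\theta>0$ and, as in [4], $\lambda\ge\theta\pi^2$. Fix $c\ge0$ and let $\gamma=(\lambda+c)/\theta$. The backstepping gain is
$$k(x)=-\gamma x\,\frac{I_1\big(\sqrt{\gamma(1-x^2)}\big)}{\sqrt{\gamma(1-x^2)}},\tag{2}$$
where $I_1$ is the modified Bessel function. We use only that $k\in C^3([0,1])$, $k(0)=0$ and $k(1)=-\gamma/2$.

### 2.1 The event-triggered controller and its sampling performance

On $[t_j,t_{j+1})$, the control and the actuation deviation are
$$U_d(t)=\langle k,u[t_j]\rangle,\qquad d(t)=\langle k,u[t_j]-u[t]\rangle.\tag{3}$$
The rule of [4] is $t_0=0$ and
$$t_{j+1}=\inf\big\{t>t_j:\ |d(t)|>\beta\|k\|\,(\|u[t]\|+\|u[t_j]\|)\big\}.\tag{4}$$
If this set is empty, all later event times are $+\infty$.

**Definition 1.** Let $T_m(\beta)$ be the infimum of $t_{j+m}-t_j$ over all initial conditions and all $j$ with $t_j<\infty$. Thus $T_1$ is the *minimal dwell-time*. The *smallest average inter-execution time* is
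$$\overline T(\beta)=\inf_{u[0]}\ \liminf_{m\to\infty}\frac{t_m}{m}.$$

The answers will be expressed through
$$\delta=\frac{2\pi^2\beta^2\|k\|^2}{\gamma^2},\qquad L=\ln\frac1\delta,\qquad \tau_\beta=\frac{\delta^2}{\theta\pi^2}=\frac{4\pi^2\|k\|^4}{\theta\gamma^4}\,\beta^4 .\tag{5}$$

**Remark 1.** The stability theorem of [4] is not used. All results remain true if (4) is supplemented by a maximal inter-execution time independent of $\beta$, because the proofs only examine intervals whose length tends to zero with $\beta$.

### 2.2 Well-posedness and rescaling

By [4, Theorem 1 and Corollary 1], the event times do not accumulate, and (1)–(4) has a unique solution in $C^0(\mathbb R_+;L^2(0,1))$. It is classical between events, and $u[t]\in C^2([0,1])$ for $t>0$.

Identify functions with their coefficients in the basis $(-1)^{n+1}\sqrt2\sin(n\pi x)$, $n\geq1$. Integration by parts gives
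$$\dot u_n=-(\theta n^2\pi^2-\lambda)u_n+\sqrt2\,\theta n\pi\,U_d,\qquad k_n=-\frac{\gamma}{\sqrt2\,n\pi}\big(1+O(n^{-2})\big).$$
Put
$$\omega_n=n\delta,\quad \xi_n=\omega_n^2-\lambda\tau_\beta,\quad g_n=\frac{\sqrt\delta}{\omega_n},\quad f=-\frac{k}{\beta\|k\|},\quad \mu=\frac\gamma{\pi^2}.$$
The ratio $f_n/g_n=1+O(n^{-2})$ does not depend on $\beta$, and $\|f\|+\|g\|\le C\delta^{-1/2}$.

**In all lemmas and proofs, time is measured in units of $\tau_\beta$.** The theorems and the corollary are stated in the original time.

Write $u^j=u[t_j]$, $N_j=\|u^j\|$, $y_j=\langle f,u^j\rangle$ and $h_j=t_{j+1}-t_j$. On $[t_j,t_{j+1})$,
$$u_n'=-\xi_nu_n-\mu\delta\,\omega_n^2g_n\,y_j .$$
Hence $u[t_j+h]=M_hu^j$ for $0\le h\le h_j$, where
$$(M_hu)_n=e^{-h\xi_n}u_n-\mu\delta\langle f,u\rangle B_n(h),\qquad B_n(h)=\omega_n^2g_n\int_0^he^{-s\xi_n}\,ds .$$
The triggering condition becomes
$$|\langle f,u^j-M_hu^j\rangle|>\|u^j\|+\|M_hu^j\|.\tag{6}$$

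Let $S_h=\operatorname{diag}(e^{-h\omega_n^2})$ and $b(h)=(I-S_h)g$. Comparison with $\int_0^\infty\min(h,\omega^{-2})\,d\omega$ gives
$$\|b(h)\|^2\le\langle g,b(h)\rangle\le2\sqrt h.\tag{7}$$

**Lemma 1.** *For $0<h\le L^3$ and every $u$,*
$$\|M_hu-S_hu+\mu\delta\langle f,u\rangle b(h)\|\le C\delta^2L^3\|u\|,\tag{8}$$
$$|\langle f,u-M_hu\rangle-\langle b(h),u\rangle|\le\varsigma\|u\|.\tag{9}$$

*Proof.* The ratios $e^{-h\xi_n}/e^{-h\omega_n^2}$ and $B_n(h)/b_n(h)$ are $1+O(\delta^2h)$, uniformly in $n$. With (7), this gives (8).

Since $|f_n-g_n|\le C\delta^2g_n/\omega_n^2$, we have $\|(I-S_h)(f-g)\|\le Ch\delta^{3/2}$. Also $\delta|\langle f,u\rangle\langle f,b(h)\rangle|\le C\sqrt{\delta h}\,\|u\|$. Pairing the vector in (8) with $f$ now gives (9). ∎

## 3. Worst-case sampling and main results

### 3.1 A solution with fast periodic events

The example is a boundary layer at $x=1$. Diffusion almost erases it within one inter-execution time. Meanwhile, the held input creates a smaller layer with the same shape and the opposite sign.

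**Theorem 1.** *For all sufficiently small $\beta$, there are $h_\beta,\rho_\beta>0$ and a nonzero $u[0]\in C^2([0,1])$ such that the solution of (1)–(4) satisfies*
$$t_j=jh_\beta,\qquad u[t_j]=(-\rho_\beta)^j\,u[0]\qquad\text{for all }j\ge0 .$$
*Moreover, $h_\beta\sim\tau_\beta L$ and $\rho_\beta\sim2\beta^2\|k\|^2/\gamma$.*

*Proof. Step 1: a curve of eigenvectors.* For $0<h\le2L$ and $\rho>0$, let
$$\Gamma(h,\rho)=\mu\delta\sum_n\frac{f_nB_n(h)}{\rho+e^{-h\xi_n}} .$$
Choose $n_0$, independent of $\beta$, such that $f_n>0$ for $n>n_0$ and $\sum_{n\le n_0}f_n/g_n>0$. The first $n_0$ terms of $-\partial_\rho\Gamma$ add up to
$$\mu\delta^2h(1+\rho)^{-2}\Big(\sum_{n\le n_0}f_n/g_n+o(1)\Big)>0,$$
and the remaining terms are positive. So $\Gamma(h,\cdot)$ is strictly decreasing. It tends to $+\infty$ as $\rho\to0$ and to $0$ as $\rho\to\infty$. Thus $\Gamma=1$ has a unique root $\rho(h)$, which is continuous in $h$.

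With $\rho=\rho(h)$, define
$$\chi_n=\frac{\rho}{\rho+e^{-h\xi_n}},\qquad v_n(h)=\chi_nB_n(h).$$
The vector $v(h)$ is nonzero. It is continuous in $h$ because $|v_n|\le Cg_n$. The equation $\Gamma=1$ says that $\mu\delta\langle f,v\rangle=\rho$, and substitution gives
$$M_hv(h)=-\rho(h)\,v(h).\tag{10}$$

*Step 2: choice of $h$.* Temporarily treat $h=\alpha L$ and $\rho=\varrho\mu\delta$ as independent, with $\alpha,\varrho\in[1/2,2]$. Put $\nu=h^{-1}\ln(1/\rho)=1/\alpha+o(1)$, so that $\chi_n=(1+e^{-h(\xi_n-\nu)})^{-1}$. Uniformly in $\alpha$ and $\varrho$,
$$\sum f_n\chi_nB_n=\sqrt\alpha+o(1),\qquad \sum\chi_n^2B_n^2=\sqrt\alpha+o(1).$$
To see this, divide the modes into three groups.

- Those with $\xi_n\le\nu-L^{-1/2}$ contribute $O(e^{-\sqrt L/2}\sqrt L)$, by (7).
- Those with $|\xi_n-\nu|<L^{-1/2}$ have $\sum g_n^2=o(1)$.
- On the others, both $f_n$ and $\chi_nB_n$ equal $(1+o(1))g_n$, and $\sum g_n^2=\nu^{-1/2}+o(1)$.

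It follows that $\Gamma=(\sqrt\alpha+o(1))/\varrho$. Hence $\rho(\alpha L)\sim\mu\delta\sqrt\alpha$ and $\langle f,v\rangle/\|v\|=\alpha^{1/4}+o(1)$. By the intermediate value theorem, there is $h\sim L$ for which
$$\langle f,v\rangle=\|v\|=1+o(1),\qquad \rho\sim\mu\delta,\qquad \nu\to1 .$$
Fix this $h$.

*Step 3: the first event occurs exactly at $h$.* Let $w(s)=M_sv$, $y(s)=\langle f,w(s)\rangle$ and $p_n(s)=\chi_ne^{-s(\xi_n-\nu)}$. Direct differentiation gives
$$w_n'(s)=-(1+\rho)\,e^{-s\nu}\,\omega_n^2g_n\,p_n(s).$$
Recall that $\omega_n^2g_n^2=\delta$.

For $0<s\le h$ we have $0<p_n\le1$. There are at least $1/(C\delta h)$ indices with $\nu-1/h\le\xi_n\le\nu$, and each has $p_n\ge1/(1+e)$. Above $\nu$, consecutive $\xi_n$ differ by at least $\delta$. Therefore
$$\sum_{\xi_n\le\nu}p_n(s)\ge\frac1{C\delta h}\quad(0<s\le h),\qquad \sum_{\xi_n>\nu}p_n(s)\le\frac C{\delta h}\quad(h/2\le s\le h).\tag{11}$$
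Since $\sum|f_n/g_n-1|\le C$, the first bound yields
$$-y'(s)\ge c_1e^{-s\nu}/h\qquad(0<s\le h).$$
So $y(s)<y(0)$ on $(0,h]$ and slightly beyond. As $y(0)=\|v\|$, condition (6) on this range reads $G(s)>0$, where
$$G(s)=-y(s)-\|w(s)\|.$$

Integrating the bound on $-y'$ gives $y(h/2)\ge-2\rho+\rho^{1/2}/(Ch)>0$. Hence $G<0$ on $[0,h/2]$.

For the second half, let $\hat v=v/\|v\|$ and $G_1(s)=-\langle f-\hat v,w(s)\rangle$. Then $G\le G_1$. By (10), $G(h)=G_1(h)=0$, so also $G'(h)=G_1'(h)$. Now
$$G_1'(s)=(1+\rho)\,\delta e^{-s\nu}\sum_n\frac{f_n-\hat v_n}{g_n}\,p_n(s),\qquad \frac{f_n-\hat v_n}{g_n}\ge1-(1+o(1))\chi_n-\frac C{n^2}.$$
We have $\chi_n\le1/2$ when $\xi_n\le\nu$, and $\chi_n\le1$ always. By (11), for $h/2\le s\le h$ the sum is at least
$$\frac1{3C\delta h}-\frac{o(1)}{\delta h}-C>0.$$
Thus $G<0$ on $[h/2,h)$ and $G'(h)>0$. The first event occurs at $h$.

The closed loop is invariant under multiplication by nonzero scalars, so (10) gives all later events. Finally, $v=-w(h)/\rho\in C^2([0,1])$. Take $h_\beta=\tau_\beta h$ and $\rho_\beta=\rho$. ∎

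### 3.2 Counting the events of an arbitrary solution

We now show that no solution is asymptotically faster on average. While the input is negligible, each event moves the state towards low frequencies by a definite amount. The input can undo this only after the norm has fallen by a factor close to $\delta$, and such a fall takes a time at least of order $L$.

For a bounded nonincreasing $\psi\ge0$ on $[0,\infty)$ and $u\ne0$, write
$$\langle\psi\rangle_u=\|u\|^{-2}\sum_n\psi(\omega_n^2)\,u_n^2 .$$
Let $\Phi_X(u)\in[0,X]$ be this quantity for $\psi_X(\xi)=(\xi+1/X)^{-1}$, and put $\Phi=\Phi_{L^3}$.

**Lemma 2.** *(a) $\langle\psi\rangle_{S_hu}\ge\langle\psi\rangle_u$ for all $h>0$.*

*(b) If $0<h\le X\le L^3$ and $|\langle b(h),u\rangle|\ge\|u\|/2$, then $\Phi_X(S_hu)\ge\Phi_X(u)+c_0$.*

*Proof.* Take $\|u\|=1$ and define $\xi_*>0$ by $\|S_hu\|=e^{-h\xi_*}$. Then
$$\langle\psi\rangle_{S_hu}-\langle\psi\rangle_u=\sum_nu_n^2\big(\psi(\omega_n^2)-\psi(\xi_*)\big)\big(e^{-2h(\omega_n^2-\xi_*)}-1\big).\tag{12}$$
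Every term is nonnegative, which proves (a).

For (b), let $D$ be the value of (12) for $\psi_X$. Put $z_n=(\omega_n^2+1/h)^{-1/2}$ and $z_*=(\xi_*+1/h)^{-1/2}$, both at most $\sqrt h$. With $\ell_n=\min\{1,h|\omega_n^2-\xi_*|\}$,
$$|\psi_X(\omega_n^2)-\psi_X(\xi_*)|\ge|z_n^2-z_*^2|,\qquad |e^{-2h(\omega_n^2-\xi_*)}-1|\ge\frac{\ell_n}2,\qquad |z_n-z_*|\le(z_n+z_*)\ell_n .$$
The last inequality follows from $|z_n-z_*|=|\omega_n^2-\xi_*|z_n^2z_*^2/(z_n+z_*)$. Consequently,
$$\sum u_n^2(z_n-z_*)^2\le2D.$$

The inequality $1-e^{-x}\le2x/(1+x)$ gives $b_n(h)^2\le4\delta\omega_nz_n^3$. Differentiating $(\omega^2+1/h)^{-1/2}$ and using $z_{n+1}\ge z_n/2$ gives
$$\delta\omega_nz_n^3/8\le z_n-z_{n+1}\le\delta h.$$
So $b_n(h)^2\le32(z_n-z_{n+1})$. For $\sigma>0$, the Cauchy–Schwarz inequality and comparison with an integral give
$$\frac14\le\Big(1+\frac{2D}{\sigma^2}\Big)\sum_n\frac{b_n(h)^2}{1+(z_n-z_*)^2/\sigma^2}\le32\Big(1+\frac{2D}{\sigma^2}\Big)(\pi\sigma+2\delta h).$$
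Take $\sigma=10^{-3}$. For small $\beta$ we have $32(\pi\sigma+2\delta h)\le1/8$, and so $D\ge\sigma^2/2$. ∎

Let $P_r$ be the projection onto the modes with $\omega_n\ge1/r$, and let $Q_r=I-P_r$. Define
$$F(s)=\int_1^\infty e^{-s\omega^2}\frac{d\omega}{\omega^2}=e^{-s}E(s),\qquad E(s)=\frac12\int_0^\infty\frac{e^{-sx}\,dx}{(1+x)^{3/2}}.$$
Then $F(0)=1$ and
$$\frac1{2s+3}\le E(s)\le\frac1{2s+1},\qquad E(2s)\ge\frac{E(s)}2,\qquad F(s)^2\le F(2s).\tag{13}$$
In order, these four inequalities follow from $(1+x)^{-3/2}\ge e^{-3x/2}$, one integration by parts, the monotonicity of $sE(s)$, and the Cauchy–Schwarz inequality.

Comparing a monotone sum with its integral gives
$$\langle g,S_sP_rg\rangle=rF(s/r^2)+O(\delta r^2e^{-s/r^2}).\tag{14}$$
By (13), the relative error is $\varsigma$ when $1/2\le r\le2L$ and $0\le s\le2L^3$.

**Definition 2.** A *step* is an interval $[t_j,t_{j+1}]$ with $h_j\le L^3$. It is *free* if $N_{j+1}\ge\delta e^{\sqrt L}N_j$. Otherwise it is a *reset*, and its *level* is $a=\sqrt{h_j/L}\le L$. We write $\epsilon=L^{-1/4}$ and $a_\pm=(1\pm\epsilon)a$.

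Every step has $N_j>0$, since the zero state generates no event.

**Lemma 3.** *(a) Every step satisfies $h_j\ge1/5$ and*
$$N_j+N_{j+1}\le|\langle b(h_j),u^j\rangle|+\varsigma N_j.\tag{15}$$

*(b) A free step satisfies*
$$\|u^{j+1}-S_{h_j}u^j\|\le\varsigma N_{j+1}.\tag{16}$$
*If $r$ consecutive free steps lead from $u$ to $\tilde u$ in time $T\le L^3$, then*
$$r\le C\sqrt T\qquad\text{and}\qquad r\le C\big(\Phi(\tilde u)-\Phi(u)\big).\tag{17}$$

*(c) A reset of level $a$ satisfies $a\ge1-o(1)$, $y_j\neq0$, and*
$$\|Q_{a_+}u^j\|\le\varsigma N_j,\qquad \Big\|P_{a_-}\Big(\frac{u^{j+1}}{-\mu\delta y_j}-g\Big)\Big\|\le\varsigma.\tag{18}$$

*Proof.* (a) By continuity, $|y_j-y_{j+1}|=N_j+N_{j+1}$. So (9) gives (15), and then (7) gives $2\sqrt{h_j}\ge1-o(1)$.

The same equality shows that $\big||y_j|-N_j\big|\le C\delta^{-1/2}N_{j+1}$. With (7) and (8), this gives
$$\|u^{j+1}-S_{h_j}u^j\|\le CL\,(\delta N_j+\delta^{1/2}N_{j+1}).\tag{19}$$

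(b) For a free step, (19) implies (16). Hence $\Phi_X(u^{j+1})$ and $\Phi_X(S_{h_j}u^j)$ differ by $\varsigma$ when $X\le L^3$. By Lemma 2 and (15), a free step raises $\Phi_X$ by at least $c_0/2$ if $h_j\le X$. Otherwise it lowers $\Phi_X$ by at most $\varsigma$.

The choice $X=L^3$ gives the second bound in (17). For the first, take $X=\sqrt T$. At most $\sqrt T$ steps are longer than $X$. Since $0\le\Phi_X\le X$, there are at most $C\sqrt T$ others.

(c) For a reset, $|y_j|\ge N_j/2$, and (19) gives $\|S_{h_j}u^j\|\le C\delta e^{\sqrt L}N_j$. Thus
$$\|Q_{a_+}u^j\|\le e^{L/(1+\epsilon)^2}\|S_{h_j}u^j\|\le Ce^{\sqrt L-\epsilon L}N_j=\varsigma N_j .$$
Inserting this in (15) gives $\|P_{a_+}g\|\ge1-\varsigma$. By (14), $a\ge1-o(1)$.

Finally, $\|S_{h_j}P_{a_-}\|\le e^{-L/(1-\epsilon)^2}\le\delta e^{-2\epsilon L}$. Apply $P_{a_-}$ to the vector in (8) and divide by $\mu\delta|y_j|$. This gives the second bound in (18). ∎

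So each reset recreates the profile $g$ on the high modes. The next lemma counts the events that this profile can produce, and it is the source of the sharp constant.

**Lemma 4.** *Let $K>0$, $r\geq0$ and $0=\sigma_0<\dots<\sigma_r$. Suppose that $KF(\sigma_r)\ge\sqrt{F(2\sigma_r)}$ and*
$$K\big(F(\sigma_j)-F(\sigma_{j+1})\big)\ge\sqrt{F(2\sigma_j)}+\sqrt{F(2\sigma_{j+1})}\qquad(0\le j<r).$$
*Then $r+1\le K^4$.*

*Proof.* By (13), $K\ge1$, which settles $r=0$. Let $r\ge1$.

By (13) again, $(K+1)F(\sigma_{j+1})\le(K-1)F(\sigma_j)$, so $K>1$. Moreover,
$$K^2\ge\frac{E(2\sigma_r)}{E(\sigma_r)^2}\ge\frac1{2E(\sigma_r)}\ge\sigma_r+\frac12 .$$
Therefore
$$r\ln\frac{K+1}{K-1}\le\ln\frac1{F(\sigma_r)}\le K^2-\frac12+\ln(2K^2).$$
The left side decreases with $K$ and the right side increases. If $K^4<p:=r+1$, the outer inequality would therefore also hold with $K=p^{1/4}$.

For $p=2$, its left side exceeds $2.4$ and its right side is below $2$. For $p\ge3$, its left side is at least $2(p-1)p^{-1/4}\ge\frac43\,3^{1/4}\sqrt p>1.75\sqrt p$, while its right side is at most $(1+2/e)\sqrt p<1.74\sqrt p$. Both cases are impossible. ∎

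**Lemma 5.** *Suppose that a reset of level $a$ is followed by $r\ge0$ free steps and then by a reset of level $a'$, all within a time $L^3$. Put $p=r+1$. Then:*

*(a) $p\le Ca'^2$.*

*(b) $a'\ge(1-3\epsilon)a$.*

*(c) For each $\eta>0$ there is $\zeta>0$, independent of $\beta$, such that for small $\beta$ the inequality $a'\le(1+\zeta)a$ implies $p\le(1+\eta)a'^2$.*

*Proof.* Let $v^0,\dots,v^r$ be the sampled states from the end of the first reset to the start of the second, at relative times $0=s_0<\dots<s_r$. Put
$$P=P_{a_-},\qquad Q=Q_{a_-},\qquad \kappa=a_-^{-2},\qquad q(s)=S_sPg.$$
By (18), we may multiply the solution by a scalar so that $\|Pv^0-q(0)\|\le\varsigma$.

*Step 1: the shape of the state.* We claim that for $0\le j\le r$,
$$\|Pv^j-q(s_j)\|\le\varsigma\|v^j\|,\qquad \|Q_{a'_+}v^j\|\le\varsigma\|v^j\|.\tag{20}$$
There are at most $5L^3$ steps, so adding one error $\varsigma$ per step still gives $\varsigma$.

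The second bound holds at $j=r$ by (18). It follows for earlier $j$ from (16) and Lemma 2(a), applied to the indicator of $[0,(a'_+)^{-2})$.

For the first bound, let $\tilde v^i=e^{\kappa s_i}v^i$, $\tilde q^i=e^{\kappa s_i}q(s_i)$ and $Z_j=\max_{i\le j}\|\tilde v^i\|\ge1/2$. The operator $e^{\kappa h}S_h$ does not increase norms on the range of $P$, and does not decrease them on the range of $Q$. So (16) gives, for $i\le j$,
$$\|P\tilde v^i-\tilde q^i\|\le\varsigma Z_j,\qquad \|Q\tilde v^i\|\le\|Q\tilde v^j\|+\varsigma Z_j .$$
By (13) and (14), $\|\tilde q^i\|\le\|q(0)\|\le CL^{3/2}\|\tilde q^j\|$. Together these give $Z_j\le CL^{3/2}\|\tilde v^j\|+\varsigma Z_j$. Hence $Z_j\le CL^{3/2}\|\tilde v^j\|$, and (20) follows.

*Step 2: proof of (a) and (b).* By (18), $\Phi(v^r)\le(a'_+)^2+\varsigma$. So (a) follows from (17) and $a'\ge1/2$.

Suppose that $a'_+\le(1-\epsilon)a_-$. Then (20) gives $\|v^r-q(s_r)\|\le\varsigma\|v^r\|$, and hence $\|Q_{a'_+}q(s_r)\|\le\varsigma\|q(s_r)\|$. But Lemma 2(a) and (14) give
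$$\frac{\|Q_{a'_+}q(s_r)\|^2}{\|q(s_r)\|^2}\ge\frac{\|Q_{a'_+}q(0)\|^2}{\|q(0)\|^2}\ge\epsilon-\varsigma,$$
a contradiction. Thus $a'>(1-\epsilon)^2a/(1+\epsilon)\ge(1-3\epsilon)a$.

*Step 3: proof of (c) for large $a$.* Let $\Lambda(s)=-\frac{d}{ds}\ln\|q(s)\|$. This is the mean of $\omega_n^2$ with weights proportional to $q_n(s)^2$, and it is nonincreasing in $s$. By (13) and (14),
$$\Lambda(s)\le\frac1s\ln\frac{\|q(s/2)\|^2}{\|q(s)\|^2}\le\kappa+\frac1s\qquad(0<s\le L^3).$$
Adding a vector in the range of $Q$ to $q(s_j)$ cannot decrease $\Phi$. So, if $s_j\ge a^3$, then (20), Jensen's inequality and $a\le L$ give
$$\Phi(v^j)\ge\frac1{\kappa+a^{-3}+L^{-3}}-\varsigma\ge a_-^2-a-\frac{a^2}L-\varsigma .$$

Apply the first bound in (17) to the free steps that end by time $a^3$, and the second to those that start at or after that time. At most one free step remains. If $a'\le(1+\zeta)a$ with $\zeta\le1$, we obtain
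$$p\le C\big(a^{-1/2}+\zeta+o(1)\big)a^2 .$$
Hence there are constants $a_0,\zeta_0>0$ such that $p\le a^2/2\le a'^2$ whenever $a\ge a_0$ and $\zeta\le\zeta_0$.

*Step 4: proof of (c) for $a\le a_0$.* Fix $\zeta>0$ with $2\sqrt{\zeta a_0}<1$, and suppose that $a'\le(1+\zeta)a$. By (20), $v^j$ differs from $q(s_j)+QP_{a'_+}v^j$ by at most $\varsigma\|v^j\|$. By (14), $\|QP_{a'_+}g\|^2\le\zeta a_0+o(1)$. Thus, if $h$ is the length of the step that starts from $v^j$,
$$|\langle b(h),v^j\rangle|\le\langle g,q(s_j)\rangle-\langle g,q(s_j+h)\rangle+\big(\sqrt{\zeta a_0}+o(1)\big)\|v^j\|.$$
Put $\sigma_j=\kappa s_j$. By (14) and (20),
$$\langle g,q(s_j)\rangle=(1+\varsigma)\,a_-F(\sigma_j),\qquad \|v^j\|\ge(1-\varsigma)\sqrt{a_-F(2\sigma_j)} .$$
The errors $\varsigma a_-F(\sigma_j)$ are at most $\varsigma\|v^j\|$, by (13).

Insert these estimates in (15). For $j=r$, discard the norm at the end of the step and the term $-\langle g,q(s_r+h)\rangle\le0$. For small $\beta$, the result is the hypothesis of Lemma 4 with
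$$K=\frac{\sqrt{a_-}}{1-2\sqrt{\zeta a_0}}.$$
Therefore $p\le a^2(1-2\sqrt{\zeta a_0})^{-4}$. By (b), this is at most $(1+\eta)a'^2$ once $\zeta\le\zeta_0$ is small enough. ∎

**Theorem 2.** *For every $\eta>0$ there are $C_\eta,\beta_\eta>0$ with the following property. If $\beta<\beta_\eta$, then for every solution of (1)–(4) and all $j,m$ with $t_{j+m}<\infty$,*
$$m\le(1+\eta)\,\frac{t_{j+m}-t_j}{\tau_\beta L}+C_\eta\sqrt{\frac{t_{j+m}-t_j}{\tau_\beta}} .\tag{21}$$

*Proof.* Let $m\geq1$, and let $T\ge1/5$ be the rescaled duration. Suppose first that $T\le L^3$. If there is no reset, (17) gives the result.

Otherwise, let the resets have levels $a_1,\dots,a_n$ in chronological order, so that $\sum a_i^2\le T/L$. For $i\ge2$, let $p_i$ count the steps after reset $i-1$, up to and including reset $i$. By (17), there is $Y=C\sqrt T$ such that
$$p_i\le Y,\qquad m\le2Y+\sum_{i\ge2}p_i.$$
The indices with $p_i\le(1+\eta)a_i^2$ contribute at most $(1+\eta)T/L$.

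For the other indices, let $A_i=\min\{a_i^2,Y\}$. Such an index has $a_i^2<Y$, and $a_i>(1+\zeta)a_{i-1}$ by Lemma 5(c). Lemma 5(a) then gives $p_i\le C_\eta(A_i-A_{i-1})$.

By Lemma 5(b), the decreases of $(A_i)$ add up to at most $6\epsilon\sum a_i^2$. Its increases therefore add up to at most $Y+6\epsilon T/L$. We conclude that
$$m\le(1+\eta+6C_\eta\epsilon)\,T/L+(2+C_\eta)Y.$$
Since $\epsilon\to0$, this proves (21) for $T\le L^3$ after renaming $\eta$ and $C_\eta$.

If $T>L^3$, divide the window into equal intervals of length $T'\in[L^3/2,L^3]$. For small $\beta$, each contains at most
$$1+(1+\eta)T'/L+C_\eta\sqrt{T'}\le(1+2\eta)T'/L$$
event times. Summing and renaming $\eta$ completes the proof. ∎

### 3.3 Sharp dwell-times

It remains to show that the square-root term in (21) is needed, and to treat a single interval. Call an increasing sampling sequence with $t_0=0$ *admissible* if the solution of (1)–(3) satisfies
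$$|d(t)|\le\beta\|k\|\,(\|u[t]\|+\|u[t_j]\|)\qquad\text{on every }[t_j,t_{j+1}).\tag{22}$$
This is the inequality used in the small-gain argument of [4]. Rule (4) generates admissible sequences.

**Lemma 6.** *There is an initial condition for which every admissible sequence satisfies $t_m\le5m^2$ for $1\le m\le L/6$.*

*Proof.* Take $u^0_n=g_ne^{-\alpha/\omega_n^2}$ with $\alpha=\pi/32$, and put $\sigma=\sqrt{\pi/8}$. We use the identity
$$\int_0^\infty e^{-\alpha/\omega^2-t\omega^2}\frac{d\omega}{\omega^2}=\frac12\sqrt{\frac\pi\alpha}\,e^{-2\sqrt{\alpha t}} .$$
Its integrand is unimodal and bounded uniformly in $t\ge0$. Hence
$$\langle g,S_tu^0\rangle=2\sqrt2\,e^{-\sigma\sqrt t}+O(\delta),\qquad \|S_tu^0\|^2=2e^{-2\sigma\sqrt t}+O(\delta).$$
Also $\langle f-g,S_tu^0\rangle=O(\delta^2)$.

Let $t\le L^2$. If the earlier samples satisfy $|y_i|\le3$, the input contributes at most $3\mu\delta B_n(t)$ in absolute value to mode $n$. By (7),
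$$\langle f,u[t]\rangle=2\sqrt2\,e^{-\sigma\sqrt t}+O(\delta^{1/2}),\qquad \|u[t]\|=\sqrt2\,e^{-\sigma\sqrt t}+O(\delta^{1/2}).$$
The bound $|y_i|\le3$ therefore holds by induction. For $\sigma\sqrt t\le L/4$, the relative errors are $o(1)$.

In this range, suppose that the input is held from $t_j$ beyond the time $t$ defined by $\sigma(\sqrt t-\sqrt{t_j})=\ln4$. At that time the left side of (6) is $(3/2+o(1))N_j$, and the right side is $(5/4+o(1))N_j$. This contradicts (22).

By induction, $\sigma\sqrt{t_m}\le m\ln4$ for $m\le L/6$. Finally, $8(\ln4)^2/\pi<5$. ∎

Define the absolute constant
$$R=\sup_{0<\alpha<1}\int_0^\infty\frac{(1-e^{-\omega^2})^2}{\alpha^{-1}+(1-\alpha)^{-1}e^{-2\omega^2}}\,\frac{d\omega}{\omega^2}\in(0,2].$$

**Theorem 3.** *For the closed loop (1)–(4) with fixed $\theta,\lambda,c$, the following hold as $\beta\to0$.*

*(a) The smallest average inter-execution time satisfies*
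$$\overline T(\beta)\sim\frac{8\pi^2\|k\|^4}{\theta\gamma^4}\,\beta^4\ln\frac1\beta .$$

*(b) The minimal dwell-time satisfies*
$$T_1(\beta)\sim\frac{4\pi^2\|k\|^4}{R^2\,\theta\gamma^4}\,\beta^4 .$$

*(c) For all sufficiently small $\beta$ and all $m\ge1$,*
$$C^{-1}\beta^4m\min\{m,\ln(1/\beta)\}\le T_m(\beta)\le C\beta^4m\min\{m,\ln(1/\beta)\}.$$

*Proof.* (a) Theorem 1 gives $\overline T\le h_\beta\sim\tau_\beta L$. Letting $m\to\infty$ in (21) gives $\overline T\ge\tau_\beta L/(1+\eta)$ for $\beta<\beta_\eta$. Finally, $L\sim2\ln(1/\beta)$.

(b) By (6), $T_1/\tau_\beta$ is the infimum of those $h$ for which
$$\sup_{u\ne0}\frac{|\langle f,u-M_hu\rangle|}{\|u\|+\|M_hu\|}>1 .$$
By Lemma 1, uniformly for bounded $h$, this supremum differs by $o(1)$ from
$$D(h)=\sup_{u\ne0}\frac{|\langle b(h),u\rangle|}{\|u\|+\|S_hu\|}.$$
For $x,y\ge0$ we have $(x+y)^2=\inf_{0<\alpha<1}\big(x^2/\alpha+y^2/(1-\alpha)\big)$. Exchanging the two suprema and applying the Cauchy–Schwarz inequality with its equality case gives
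$$D(h)^2=\sup_{0<\alpha<1}\sum_n\frac{b_n(h)^2}{\alpha^{-1}+(1-\alpha)^{-1}e^{-2h\omega_n^2}}=R\sqrt h+O(\delta h).$$
The last equality holds because these are Riemann sums of mesh $\delta$ whose integrands have total variation at most $Ch$, uniformly in $\alpha$. Hence $T_1/\tau_\beta\to R^{-2}$.

(c) Take $\eta=1$ in (21). One of its two terms is at least $m/2$, which gives the lower bound. The upper bound follows from Lemma 6 if $m\le L/6$, and from $T_m\le mh_\beta$ otherwise. ∎

**Remark 2 (Comparison with the known bound).** The dwell-time obtained in [4, Theorem 1] is at most
$$\beta\|k\|\Big/\sum_{n\le N}|k_n(\theta n^2\pi^2-\lambda)|,$$
where $N$ must satisfy $\sum_{n>N}k_n^2<\beta^2\|k\|^2$. This forces $N\ge\beta^{-2}/C$, so the bound is $O(\beta^5)$. By Theorem 3, the exponent can be improved to $4$ and no further. Averaging over arbitrarily many events gains exactly one logarithm. In contrast, a stabilizing sampling period from [7] does not depend on $\beta$.

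One might hope to avoid the fast solution by sampling earlier than (4) requires. For a natural class of rules this is impossible.

**Corollary 1.** *Let $\beta$ be sufficiently small. Let $H:L^2(0,1)\setminus\{0\}\to(0,\infty]$ be continuous, with $\inf H>0$ and $H(\alpha u)=H(u)$ for all $\alpha\ne0$. Suppose that the rule $t_{j+1}=t_j+H(u[t_j])$ always generates admissible sequences. Then some nonzero solution has $t_j=jh$ for all $j$, with $0<h\le h_\beta$.*

*Proof.* In rescaled time, let $h_*=h_\beta/\tau_\beta$ and use the continuous curve $v(h)$ of (10). For small $h$, we have $H(v(h))>h$. Starting from $v(h_*)$ with the input held, (22) fails immediately after $h_*$, so $H(v(h_*))\le h_*$. Hence $H(v(h))=h$ for some $h\in(0,h_*]$. The conclusion follows from (10) and scale invariance. ∎

## 4. Numerical illustration

We evaluate the leading terms for the example of [4], where $\theta=c=1$, $\lambda=\pi^2$, $\|k\|=5.61$ and $\beta=0.02$. These values come from the asymptotic formulas. They are neither simulations nor certified bounds at this $\beta$.

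We find $\delta\approx2.1\times10^{-3}$, $L\approx6.2$ and $\tau_\beta\approx4.5\times10^{-7}$. The leading term of the period in Theorem 1 is
$$\tau_\beta L\approx2.8\times10^{-6}.$$
The simulations in [4] show inter-execution times concentrated near $10^{-1.7}$. The sampled-data period rejected there as too small to implement is $9.96\times10^{-7}$. The predicted worst-case period is only about three times that value.

This is consistent with the simulations. The periodic solution is concentrated on modes $n\gtrsim1/\delta\approx475$, whereas the spatial grid of step $0.01$ used in [4] represents only $99$ modes.

## 5. Conclusion

For a fixed plant and a small threshold, the controller of [4] has a minimal dwell-time of order $\beta^4$ and a smallest average inter-execution time of order $\beta^4\ln(1/\beta)$. Both leading constants have been determined. Apart from $\theta$, they depend only on the ratio $\|k\|/|k(1)|$, so the fast sampling is tied to the nonzero value of the gain at the actuated boundary.

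These are worst-case results. The extremal solution decays very quickly, and no claim is made about typical initial conditions. It remains open whether a discontinuous or randomized rule enforcing (22) can have a substantially larger worst-case average. By Lemma 6, no such rule can avoid the initial burst of events.

## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Communications on Pure and Applied Mathematics*, 20:207–229, 1967.

[2] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

[3] F. Carlson. Une inégalité. *Arkiv för Matematik, Astronomi och Fysik*, 25B, 1934.

[4] N. Espitia, I. Karafyllis, and M. Krstic. Event-triggered boundary control of constant-parameter reaction–diffusion PDEs: a small-gain approach. arXiv:1909.10472, 2019.

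[5] G. de A. Gleizer and M. Mazo Jr. Computing the sampling performance of event-triggered control. arXiv:2103.00919, 2021.

[6] G. de A. Gleizer and M. Mazo Jr. Chaos and order in event-triggered control. arXiv:2201.04462, 2022.

[7] I. Karafyllis and M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. *Automatica*, 87:226–237, 2018.

[8] R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels. Inter-event times analysis for planar linear event-triggered controlled systems. In *Proceedings of the 58th IEEE Conference on Decision and Control*, 2019.

[9] B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis. Observer-based event-triggered boundary control of a class of reaction–diffusion PDEs. *IEEE Transactions on Automatic Control*, 67(6), 2022.

[10] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9):1680–1685, 2007.

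[11] M. Wakaiki and H. Sano. Event-triggered control of infinite-dimensional systems. arXiv:1801.05521, 2018.
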